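# Continuous Selections and Error Bounds for Partially Strongly Pseudomonotone Vector Variational Inequalities: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a parametric vector variational inequality with continuous data, partially strong pseudomonotonicity yields an error bound in terms of a regularized gap function. Suppose that this bound exceeds the true distance to the solution set by at most a factor $\kappa$. If $\kappa<2$, every solution lies on a continuous selection of the solution mapping, with an estimate whose constant is optimal for $1<\kappa<2$. For $\kappa=2$, a problem on a box in $\mathbb R^6$ is constructed whose solution mapping is Lipschitz continuous on a disk but has no continuous selection. Furthermore, for polyhedral constraint sets, the homotopy types of compact connected semialgebraic solution sets are determined. Only a point occurs for $1\le\kappa<2$, exactly the compact connected polyhedra of Euler characteristic one occur for $\kappa=2$, and all compact connected polyhedra occur for each $\kappa>2$.

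## 1. Introduction

Vector variational inequalities (VVIs) go back to Giannessi [1] and are now a standard model in vector optimization and network equilibrium. Their stability theory asks whether solutions move continuously with the data [2, 3], and whether the distance to the solution set can be bounded by a gap function [4, 5].

Zuo, Wei, and Chen [6] treated both questions under pseudomonotonicity assumptions. Their continuity results are of two kinds. Under strict $\xi$-pseudomonotonicity, each scalarized problem has one solution, and these solutions provide continuous selections. To allow several scalarized solutions, they modified a condition of [3] and called it *partially strong pseudomonotonicity* [6, Lemma 20, Remark 21, and Theorem 23].

Two points about this second setting are not addressed there. One is whether continuous selections survive, that is, whether a solution can be followed as the parameter varies. The other is which solution sets the hypothesis permits. In the only example of [6] that illustrates it with several scalarized solutions, every feasible point is a solution.

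Related conditions have been used to obtain Hölder estimates [7, 8] and error bounds [9]. Such estimates do not settle either point, since a continuous mapping with nonconvex values need not have a continuous selection [10]. Han and Pang [11] studied selections for parametric variational inequalities, including affine and monotone ones, and Michael [12] obtained selections for paraconvex values by successive approximation.

In optimization, the closest condition is the restricted secant inequality, studied together with an upper error bound by Guille-Escuret et al. [13]. It refers to the *nearest* solution, whereas the condition of [6] refers to *some* solution. On the topological side, the minimizers of a smooth function on $\mathbb R^n$ satisfying a global Polyak–Łojasiewicz inequality form a contractible manifold [14].

We show that both points are governed by the accuracy of the gap function error bound. Let this bound overestimate the distance to the solution set by at most a factor $\kappa$.

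- For $\kappa<2$, the solution sets are retracts of the constraint set, and a continuous selection passes through every solution (Theorem 8).
- For $\kappa=2$, there may be no continuous selection (Theorem 13). However, a compact semialgebraic solution set in a polyhedral constraint set must still have Euler characteristic one (Theorem 15).
- Every compact connected polyhedron of Euler characteristic one occurs at $\kappa=2$, up to homotopy. For $\kappa>2$, the restriction on the Euler characteristic disappears (Theorem 16).

The first statement follows from a short iteration in the spirit of [12, 13]. The main contribution is the constructions, which satisfy all hypotheses of [6, Theorem 23] and have Lipschitz constant at most $\kappa$ times the modulus. To our knowledge, neither the threshold nor the classification has appeared before.

Section 2 introduces the problem and the tools. Section 3 treats continuous selections, and Section 4 treats the topology of solution sets. Section 5 lists what remains open.

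## 2. Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed, and convex, and let $\Omega$ be a subset of a Euclidean space. Throughout, $F_i:K\times\Omega\to\mathbb R^n$ $(i=1,\dots,p)$ are continuous. The Pareto solution set $S(\mu)$ consists of the points $x\in K$ such that

$$\big(\langle F_i(x,\mu),y-x\rangle\big)_{i=1}^p\notin-\mathbb R^p_+\setminus\{0\},\qquad\forall y\in K.$$

The weak Pareto solution set $S^w(\mu)$ is defined with $-\operatorname{int}\mathbb R^p_+$ instead. For a unit vector $\xi\in\operatorname{int}\mathbb R^p_+$, let $S_\xi(\mu)$ be the solution set of the scalar variational inequality for $\sum_i\xi_iF_i(\cdot,\mu)$ on $K$. This set is closed, and $S_\xi(\mu)\subset S(\mu)\subset S^w(\mu)$. A *selection* is a map $\sigma:\Omega\to K$ with $\sigma(\mu)\in S(\mu)$ for all $\mu$.

**Definition 1** (see [6, Lemma 20(ii)]). $F$ is *partially strongly pseudomonotone* with modulus $\alpha>0$ if the following holds for some such $\xi$. For each $\mu\in\Omega$ and $x\in K\setminus S_\xi(\mu)$, there is $y\in S_\xi(\mu)$ with

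$$\langle F_i(x,\mu),x-y\rangle\ge\alpha\|x-y\|^2,\qquad i=1,\dots,p.\tag{1}$$

A point $x$ as in (1) is not a weak solution. Hence $S_\xi(\mu)=S(\mu)=S^w(\mu)$, and this set is nonempty and closed. For $x\in S(\mu)$, (1) holds with $y=x$.

We use the regularized gap function of [4–6] with parameter $2\alpha$:

$$g_{2\alpha}(x,\mu):=\max_{y\in K}\Big\{\min_i\langle F_i(x,\mu),x-y\rangle-\alpha\|x-y\|^2\Big\}.\tag{2}$$

Let $T(x,\mu)$ be the unique maximizer, and put $\rho:=\sqrt{g_{2\alpha}/\alpha}$.

**Lemma 2.** *Let $F$ be partially strongly pseudomonotone with modulus $\alpha$. Then $T$ and $\rho$ are continuous, and*

$$\|x-T(x,\mu)\|\le\rho(x,\mu),\qquad\operatorname{dist}(T(x,\mu),S(\mu))\le\rho(x,\mu).\tag{3}$$

*In particular, the error bound*

$$\operatorname{dist}(x,S(\mu))\le2\rho(x,\mu)\tag{4}$$

*holds. Moreover, $2\alpha\rho(x,\mu)\le\|F_1(x,\mu)\|$, and for $x_0\in S(\mu_0)$,*

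$$2\alpha\rho(x_0,\mu)\le\max_i\|F_i(x_0,\mu)-F_i(x_0,\mu_0)\|.\tag{5}$$

*Proof.* Let $\psi(y)$ be the function maximized in (2). Strong concavity gives $\alpha\|y-T\|^2\le g_{2\alpha}-\psi(y)$ on $K$. Since $\psi(x)=0$ and $\psi(y)\ge0$ for the point $y$ in (1), we obtain (3) and (4).

If $\psi(y)\le\delta\|x-y\|-\alpha\|x-y\|^2$ on $K$, then $2\alpha\rho\le\delta$. This applies with $\delta=\|F_1(x,\mu)\|$. At $x=x_0$ it also applies with the right side of (5), because $\min_i\langle F_i(x_0,\mu_0),x_0-y\rangle\le0$ for all $y\in K$.

Finally, $T$ is locally bounded and has a closed graph, so $T$ and $\rho$ are continuous. □

It follows that $S(\mu)$ is both the zero set of $\rho(\cdot,\mu)$ and the fixed point set of $T(\cdot,\mu)$. By (4) and (5), $S$ is Lipschitz continuous in the Hausdorff distance whenever $F$ is Lipschitz continuous. For estimates of this kind, see [7–9].

**Definition 3.** The error bound (4) is *$\kappa$-tight*, where $\kappa\ge1$, if

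$$2\rho(x,\mu)\le\kappa\operatorname{dist}(x,S(\mu)),\qquad\forall(x,\mu)\in K\times\Omega.\tag{6}$$

**Remark 4.** If $F_1(\cdot,\mu)$ is $\kappa\alpha$-Lipschitz and vanishes on $S(\mu)$ for every $\mu$, then (6) holds by Lemma 2. Lipschitz continuity alone does not imply (6).

All our examples belong to the following class.

**Definition 5.** A *$\kappa$-model* is a problem in which $K$ is a compact box, $F_1=\dots=F_p$, $F$ is partially strongly pseudomonotone with modulus $1$, and $F_1(\cdot,\mu)$ is $\kappa$-Lipschitz and vanishes on $S(\mu)$ for every $\mu$.

A $\kappa$-model has a $\kappa$-tight error bound and satisfies the hypotheses of [6, Theorem 23] for every $\xi$. The number $p$ is arbitrary.

**Lemma 6.** *Let $E\subset K$ be nonempty and closed. Suppose that a continuous map $G:K\to\mathbb R^n$ vanishes on $E$ and that, for all $x\in K$,*

$$\operatorname{dist}(x-G(x),E)\le\|G(x)\|.\tag{7}$$

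*Then the problem with $F_1=\dots=F_p=2G$ has solution set $E$ and is partially strongly pseudomonotone with modulus $1$.*

*Proof.* Points of $E$ solve every scalarized problem. For $x\notin E$, choose $y\in E$ with $\|x-G(x)-y\|\le\|G(x)\|$. Squaring gives $\langle2G(x),x-y\rangle\ge\|x-y\|^2>0$. Thus $x$ is not a solution, and (1) holds. □

By the triangle inequality, (7) is preserved when $G(x)$ is multiplied by a number $k\ge1$.

We also need three classical facts. Write $\chi$ for the Euler characteristic and $\mathbb S^{m-1}$ for the unit sphere.

**Lemma 7** (see [15, §6], [16, Chapter 3], and [17, Part III]). *Let $M\subset\mathbb R^m$, $m\ge2$, be a compact connected domain with smooth boundary.*

*(i) The outward unit normal $\partial M\to\mathbb S^{m-1}$ has degree $\chi(M)$.*

*(ii) A map $\partial M\to\mathbb S^{m-1}$ of total degree zero extends to $M$.*

*(iii) If $m=4$ and $M$ is simply connected, the extensions of a given boundary map form at most two homotopy classes relative to $\partial M$.*

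Part (iii) is the usual obstruction count. By Lefschetz duality, the two relevant groups are $H^3(M,\partial M;\pi_3(\mathbb S^3))\cong H_1(M;\mathbb Z)=0$ and $H^4(M,\partial M;\pi_4(\mathbb S^3))\cong\mathbb Z/2$. Extensions and homotopies can be taken smooth and equal to prescribed smooth data near $\partial M$.

## 3. Continuous Selections

**Theorem 8.** *Let $F$ be partially strongly pseudomonotone with modulus $\alpha$, and let (4) be $\kappa$-tight with $\kappa<2$. Then there is a continuous map $r:K\times\Omega\to K$ such that each $r(\cdot,\mu)$ is a retraction onto $S(\mu)$. In particular, $S(\mu)$ is contractible. For every $x_0\in S(\mu_0)$, there is a continuous selection $\sigma$ with*

$$\|\sigma(\mu)-x_0\|\le\frac{\max_i\|F_i(x_0,\mu)-F_i(x_0,\mu_0)\|}{(2-\kappa)\alpha},\qquad\forall\mu\in\Omega.\tag{8}$$

*Proof.* Put $x^0=x$ and $x^{j+1}=T(x^j,\mu)$. By (6) and (3),

$$\rho(x^{j+1},\mu)\le\frac\kappa2\operatorname{dist}(x^{j+1},S(\mu))\le\frac\kappa2\rho(x^j,\mu).$$

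Hence $\|x^{j+1}-x^j\|\le(\kappa/2)^j\rho(x,\mu)$. The iterates converge locally uniformly in $(x,\mu)$ to a continuous map $r$. It satisfies $\rho(r(x,\mu),\mu)=0$ and $\|r(x,\mu)-x\|\le2\rho(x,\mu)/(2-\kappa)$. So $r(\cdot,\mu)$ is a retraction onto $S(\mu)$. Take $\sigma(\mu):=r(x_0,\mu)$ and apply (5). □

**Remark 9.** For $p=1$ and $K=\mathbb R^n$, we have $T(x)=x-F_1(x)/(2\alpha)$. The second inequality in (3) is then the estimate used for the first step in [13, Proposition 1]. If, in this case, $y$ in (1) is a nearest solution, the shorter step of [13] contracts the distance to $S(\mu)$ for every $\kappa$. The threshold found below therefore comes from the freedom in the choice of $y$.

The next example shows that the constant in (8) is optimal for every $\kappa\in(1,2)$.

**Example 10.** Put $k=\kappa/2$, define $\varphi\in(0,\pi/2)$ by $\sin\varphi=(1-k)/k$, and let $b=\tan\varphi$. Identify $\mathbb R^2$ with $\mathbb C$. Let $K=[0,1]\times[-b,b]^2$, and let $\Omega$ be the closed unit disk.

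For $\mu=se^{i\theta}$, let $\Lambda(\mu)$ be the triangle with apex $(s,0)$ and base vertices $(0,\pm sbe^{i\theta/2})$. Let $E(\mu)$ be the union of its two sides through the apex. Writing $Px$ for the projection of $x$ onto $\Lambda(\mu)$, define the continuous map

$$G(x,\mu):=k(x-Px)-k\operatorname{dist}(Px,E(\mu))\,(1,0).$$

For $s=0$, $G(x,0)=kx$ satisfies (7). For $s>0$, first consider the half-plane of points $x=(t,ae^{i\theta/2})$ with $t\ge0$ and $a\in\mathbb R$.

If $x\notin\Lambda(\mu)$, then $Px\in E(\mu)$ and $G=k(x-Px)$. So (7) follows from $1-k\le k$. If $x\in\Lambda(\mu)$, its distance to $E(\mu)$ is $\delta=(s-t)\sin\varphi-|a|\cos\varphi$. Then $x-G$ lies in $\Lambda(\mu)$, at distance $\delta-k\delta\sin\varphi=k\delta=\|G\|$ from $E(\mu)$. Both expressions for $G$ are $k$-Lipschitz and agree on $E(\mu)$, so $G$ is $k$-Lipschitz on the half-plane.

On the coordinate orthogonal to this half-plane, $G$ is multiplication by $k$. Adding squares extends (7) and the Lipschitz bound to $K$. By Lemma 6, we obtain a $\kappa$-model with $S=E$.

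Take $x_0=0$ and $\mu_0=0$. Since $\|F_i(0,\mu)\|=2ks\sin\varphi=(2-\kappa)s$, the right side of (8) equals $s$. On the circle $|\mu|=s$, any continuous selection has the form $(t(\theta),a(\theta)e^{i\theta/2})$ with $a(2\pi)=-a(0)$. Thus $a$ vanishes somewhere. There the selection is the apex, at distance exactly $s$ from $x_0$.

At $\kappa=2$, we build solution sets from parallel plates. Between the plates, $-G$ points along them, so that the step in (7) does not increase the distance to them.

Let $K=Q\times Y$, where $Q\subset\mathbb R^m$ is a cube centered at $0$ and $Y\subset\mathbb R^l$ is a box of diameter at most $1$. Write $x=(u,z)$. Let $H_1,\dots,H_N\subset\mathbb R^m$ be disjoint closed domains, called *holes*, with compact smooth boundaries in $\operatorname{int}Q$. Let $t_j$ be the signed distance to $\partial H_j$, positive inside $H_j$. We allow the single hole $H_1=\mathbb R^m$, with $t_1=+\infty$. Put $M:=Q\setminus\bigcup_j\operatorname{int}H_j$.

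Let $U=(v,w):Q\to\mathbb R^m\times[0,\infty)$ satisfy $\|U\|=1$, and assume the following.

(a) The sets $\{t_j\ge-2\}$ are disjoint. Each collar $\{|t_j|\le2\}$ lies in $Q$ and in a tubular neighborhood of $\partial H_j$, and $U=(\nabla t_j,0)$ on it.

(b) $w=0$ on $M$.

(c) $u-sv(u)\in Q$ for all $u\in Q$ and $s\in[0,1]$.

Given a finite set $Z\subset Y$ and *heights* $z_1,\dots,z_N\in Z$, define

$$E:=(M\times Z)\cup\bigcup_j\big((H_j\cap Q)\times\{z_j\}\big),\qquad d:=\operatorname{dist}(\cdot,E),$$

$$G(x):=\begin{cases}(d(x)v(u),\,0),&u\in M,\\ \big(d(x)v(u),\,w(u)(z-z_j)\big),&u\in H_j.\end{cases}\tag{9}$$

**Lemma 11.** *Under (a)–(c), $\|G\|=d$ and (7) holds. If $U$ is smooth with $\|DU\|\le1$ on a relatively open set $O\subset Q$, then $G$ is locally Lipschitz on $O\times Y$, and $\|DG\|\le1$ almost everywhere there.*

*Proof.* For $u\in M$, we have $d(x)=\operatorname{dist}(z,Z)$. For $u\in H_j$, since $\partial H_j\subset M$,

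$$d(x)=\min\Big\{\|z-z_j\|,\ \sqrt{t_j(u)^2+\operatorname{dist}(z,Z)^2}\Big\}.\tag{10}$$

Thus $d\le1$, and $d=\|z-z_j\|$ when $t_j(u)\ge1$. As $w=0$ unless some $t_j(u)>2$, we get $\|G\|=d$.

To prove (7), put $u':=u-d(x)v(u)$, which lies in $Q$ by (c). There are three cases.

- Suppose $u\in M$. For each $j$, either $t_j(u)<-1$ and so $t_j(u')<0$, or $t_j(u')=t_j(u)-d\le0$ by (a). Hence $u'\in M$, and $x-G(x)=(u',z)$ has distance $d$ from $E$.
- Suppose $u\in H_j$ and $d=\|z-z_j\|$. Then $t_j(u')\ge-1$, so $u'$ lies in no other hole. Hence $(u',z_j)\in E$, and its distance from $x-G(x)$ is $(1-w)d\le d$.
- Suppose $u\in H_j$ and $d<\|z-z_j\|$. Then $t_j(u)\le d\le1$ by (10), so $w=0$ and $t_j(u')=t_j(u)-d\in[-1,0]$. Hence $u'\in M$, and $x-G(x)$ has distance $\operatorname{dist}(z,Z)\le d$ from $E$.

For the derivative, write $h=(h_u,h_z)$ and consider two overlapping regions.

Where all $t_j<2$, we have $G=(d\,v,0)$ and $\|v\|=1$. At points of differentiability,

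$$\|DG\,h\|^2=\langle\nabla d,h\rangle^2+d^2\|Dv\,h_u\|^2.\tag{11}$$

The linear map $h\mapsto Dv\,h_u$ annihilates $\nabla d$. Indeed, $\nabla_ud=0$ in $\operatorname{int}M$. In a collar, $\nabla_ud$ is a multiple of $\nabla t_j$, and $v$ is constant along normal lines. Split $h$ into its components parallel and orthogonal to $\nabla d$. The two terms in (11) are at most the squared norms of these components, respectively. Hence $\|DG\|\le1$.

Where $t_j>1$, we have $G=(\|z-z_j\|v,\,w(z-z_j))$. For $z\ne z_j$, put $e=(z-z_j)/d$ and write $h_z=se+h'$ with $h'\perp e$. Then

$$DG\,h=s(v,we)+d\big(Dv\,h_u,(Dw\,h_u)e\big)+(0,wh').$$

Since $\|U\|=1$, the three terms are mutually orthogonal. Their norms are at most $|s|$, $\|h_u\|$, and $\|h'\|$. Again $\|DG\|\le1$. □

**Remark 12.** Conditions (a)–(c) can be arranged by dilation. Let $V$ be a smooth vector field on $Q$ with $V=\nabla t_j$ near $\partial H_j$ and $V(u)=u$ near $\partial Q$. Suppose that $V$ has no zero in $M$. Choose a smooth $\beta\ge0$ that vanishes near $M$ and is positive at the zeros of $V$, and put $U=(V,\beta)/\|(V,\beta)\|$.

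Now replace $Q,H_j,U$ by $\lambda Q,\lambda H_j,U(\cdot/\lambda)$. For large $\lambda$, (a) and (b) hold and $\|DU\|\le1$. Condition (c) also holds, since within distance $1$ of any face the outward component of $v$ is nonnegative. One value of $\lambda$ serves for a compact smooth family of such data.

**Theorem 13.** *There is a $2$-model with $K\subset\mathbb R^6$, $\Omega$ a closed disk in $\mathbb R^2$, and $F$ Lipschitz continuous on $K\times\Omega$, whose solution mapping has no continuous selection.*

*Proof.* We construct a loop of problems that permutes seven plates and fixes none of them.

*Step 1: moving holes.* In the first factor of $\mathbb R^4=\mathbb C\times\mathbb C$, put

$$q_j(\theta):=\begin{cases}10e^{2\pi i(j+\theta)/4},&j=1,2,3,4,\\20e^{2\pi i(j+\theta)/3},&j=5,6,7.\end{cases}$$

These points are at least $10$ apart, and $q_j(\theta+1)=q_{\omega(j)}(\theta)$ for the permutation $\omega=(1\,2\,3\,4)(5\,6\,7)$.

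For $j\le4$, let $H_j(\theta)$ be the closed unit ball centered at $q_j(\theta)$. For $j\ge5$, let it be the translate by $q_j(\theta)$ of a fixed smooth regular neighborhood of a figure eight in the unit ball. The Euler characteristics of these holes are $1$ and $-1$, respectively.

Let $\eta$ be a smooth function equal to $1$ on the ball of radius $2$ and supported in the ball of radius $3$. Let $\Phi_\theta$ be the flow, from time $0$, of the time-dependent field $\sum_j\eta(u-q_j(\theta))q_j'(\theta)$. Near $H_j(0)$, $\Phi_\theta$ is the translation that carries it onto $H_j(\theta)$. The field is $1$-periodic in $\theta$, so $\Phi_2=\Phi_1\circ\Phi_1$.

*Step 2: a loop of vector fields.* Let $B$ be the closed ball of radius $30$, and put $M_0:=B\setminus\bigcup_j\operatorname{int}H_j(0)$. This domain is connected and simply connected, because the holes are regular neighborhoods of sets of codimension at least three.

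Call a smooth vector field on $M_0$ *admissible* if it has no zero, equals $u$ near $\partial B$, and equals $\nabla t_j$ near each $\partial H_j(0)$. The antipodal map of $\mathbb S^3$ has degree $1$. So, by Lemma 7(i), these boundary data have total degree

$$1-\sum_j\chi(H_j(0))=1-(4-3)=0.$$

By Lemma 7(ii), an admissible field $V$ exists. By Lemma 7(iii), admissible fields form at most two homotopy classes. Push-forward by $\Phi_1$ permutes these classes, so push-forward by $\Phi_2$ fixes each of them.

Follow $(\Phi_\theta)_*V$ for $0\le\theta\le2$. Then keep $\theta=2$ and return to $V$ through admissible fields. After reparametrization, this is a smooth loop $V_\tau$, $0\le\tau\le1$, with holes $H_j(\theta(\tau))$, where $\theta(0)=0$ and $\theta(1)=2$.

Extend $V_\tau$ by $u$ to $Q=[-40,40]^4$. Inside the holes, define $V_\tau$ and the function $\beta_\tau$ of Remark 12 by translating one fixed choice for each of the two shapes.

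*Step 3: the problem.* Let $Y=[-1/3,1/3]^2$ and $\Omega=\{\mu\in\mathbb C:|\mu|\le3\}$. For $\mu=se^{2\pi i\tau}$, use the following data.

- For $2\le s\le3$, take the holes $H_j(\theta(\tau))$, the heights $z_j=(s-2)q_j(\theta(\tau))/60$, and $Z=\{z_1,\dots,z_7\}$. Let $U$ be the normalization of $(V_\tau,\beta_\tau)$.
- For $1\le s\le2$, take the single hole $\mathbb R^4$ and $Z=\{0\}$. Let $U$ be the normalization of the nonzero vector $(s-1)(V_\tau,\beta_\tau)+(2-s)(0,1)$.
- For $s\le1$, take the single hole $\mathbb R^4$, $Z=\{0\}$, and $U=(0,1)$.

Dilate in $u$ by one large factor as in Remark 12, and define $G(\cdot,\mu)$ by (9). The data at $\tau=0$ and $\tau=1$ differ only in their labels. At $s=2$, both definitions give $E=Q\times\{0\}$ and $G=(\|z\|v,wz)$. The definitions also agree at $s=1$. Thus $G$ is well defined.

The holes and heights move with bounded speed, so $d$ is Lipschitz in $(x,\mu)$. On each of the three parameter zones, $v$ and the second component of (9) are smooth. Hence $G$ is Lipschitz on $K\times\Omega$. By Lemma 11 and the convexity of $K$, each $G(\cdot,\mu)$ is $1$-Lipschitz. By Lemma 6, $F_i=2G$ is a $2$-model.

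*Step 4: no selection.* On the circle $|\mu|=3$, the $z$-component of a solution is one of the seven distinct points $q_j(\theta(\tau))/60$. Along a continuous selection, $j$ is constant for $0\le\tau\le1$. Closing the circle requires $q_j(2)=q_j(0)$, that is, $\omega^2(j)=j$. But $\omega^2$ has no fixed point. □

**Remark 14.** The solution mapping in Theorem 13 is Lipschitz continuous in the Hausdorff distance, by Lemma 2. Thus the conclusion of [6, Theorem 23] cannot be strengthened to the existence of a continuous selection, even for Lipschitz data and a convex parameter set. Also, the inequality $\kappa<2$ in Theorem 8 cannot be relaxed. For $|\mu|>2$, the set $S(\mu)$ has seven components, so connectedness fails at $\kappa=2$ as well.

## 4. Error Bounds and the Topology of Solution Sets

In this section the parameter is fixed and omitted. We first show that one consequence of contractibility persists at the threshold.

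**Theorem 15.** *Let $K$ be polyhedral, let $F$ be partially strongly pseudomonotone, and let (4) be $2$-tight. If $S$ is compact and semialgebraic, then $\chi(S)=1$.*

*Proof.* For $t>0$, the set $N_t:=\{x\in K:\operatorname{dist}(x,S)\le t\}$ is compact and semialgebraic, hence triangulable [18, Theorem 9.2.1]. By (3) and (6),

$$\operatorname{dist}(T(x),S)\le\rho(x)\le\operatorname{dist}(x,S).$$

So $T$ maps $N_t$ into itself, with fixed point set $S$. By the Lefschetz–Hopf theorem [19, Chapter VII], the Lefschetz number of $T|_{N_t}$ equals its fixed point index. The index depends only on $T$ near $S$ in $K$. Hence the Lefschetz number is independent of $t$.

For $t\ge\operatorname{diam}S$, the set $N_t$ is a union of convex sets that all contain $S$. It is therefore contractible, and the Lefschetz number is $1$.

By Hardt's theorem [18, Theorem 9.3.2], the function $\operatorname{dist}(\cdot,S)$ on $K$ is a trivial fibration over some interval $(0,t_0]$. Thus $N_{t_0}$ deformation retracts onto $N_t$ for $0<t\le t_0$. By continuity of Čech cohomology, the restriction $H^*(N_{t_0};\mathbb Q)\to H^*(S;\mathbb Q)$ is an isomorphism. Since $T$ is the identity on $S$, it acts as the identity on $H^*(N_{t_0};\mathbb Q)$. Its Lefschetz number is therefore $\chi(S)$. □

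For connected sets there is no other restriction on the homotopy type, and this one disappears as soon as $\kappa>2$.

**Theorem 16.** *Let $X$ be a nonempty compact connected polyhedron. Suppose that $\kappa>2$, or that $\kappa=2$ and $\chi(X)=1$. Then there is a $\kappa$-model whose solution set is semialgebraic and homotopy equivalent to $X$.*

*Proof.* *Step 1: two plates.* Embed $X$ piecewise linearly in $\mathbb R^m$, $m\ge2$, and take a smooth regular neighborhood. Approximate a defining function of it by a polynomial, in the $C^1$ norm on a large ball. This gives a compact connected semialgebraic domain $A\simeq X$ with smooth boundary. We may assume that $0\in\operatorname{int}A$.

Choose a smooth map $\gamma:\mathbb S^{m-1}\to\mathbb S^{m-1}$ of degree $\chi(X)$, and put $\Gamma:=\max\|D\gamma\|$. If $\chi(X)=1$, take $\gamma=\mathrm{id}$, $\varepsilon=1/2$, and $k=1$. Otherwise, put $k=1/(1-\varepsilon)$, where $\varepsilon\in(0,1/2]$ is so small that

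$$\varepsilon\Gamma\le1,\qquad2k\sqrt{1+\varepsilon^2\Gamma^2}\le\kappa.\tag{12}$$

Take a cube $Q$ with $A\subset\operatorname{int}Q$, the single hole $H_1=\mathbb R^m\setminus\operatorname{int}A$, and $Y=[0,1]$, $Z=\{0,1\}$, $z_1=0$. Then $M=A$, and $\nabla t_1$ is the outward normal of $A$.

Apply Lemma 7(i) to $A$, and Lemma 7(ii) to $A$ minus a small open ball about $0$. We obtain a smooth field $V$ without zeros on $A\setminus\{0\}$, equal to $\gamma(u/\|u\|)$ near $0$ and to $\nabla t_1$ near $\partial A$. Extend it over the rest of $Q$, form $U$, and dilate as in Remark 12. Give $U(0)$ any unit value with $w(0)=0$.

For a large dilation, (a)–(c) hold, the ball $\|u\|\le4/\varepsilon$ lies in $A$, and $v(u)=\gamma(u/\|u\|)$ for $u\ne0$ in this ball. We can also ensure $\|DU\|\le1$ for $\|u\|>3/\varepsilon$, since the derivative of $\gamma(u/\|u\|)$ has norm at most $\Gamma/\|u\|$. Here

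$$E=(Q\times\{0\})\cup(A\times\{1\}),\qquad G=d\,U.$$

*Step 2: joining the plates.* We remove the discontinuity at $u=0$ by adding a cone. Put

$$E':=E\cup\{(u,z):\varepsilon\|u\|\le z\le1\},\qquad c(x):=\frac{\max\{\varepsilon\|u\|-z,0\}}{\sqrt{1+\varepsilon^2}}.$$

On $K$, $c$ is the distance to the infinite cone $\{z\ge\varepsilon\|u\|\}$. If $c(x)<d(x)$, then $\|u\|<3/\varepsilon$ and $d(x)=\min\{z,1-z\}$. The nearest point of that cone then has height at most $z+c<1$. Consequently,

$$d':=\operatorname{dist}(\cdot,E')=\min\{d,c\}\quad\text{on }K.$$

Define $G':=k\,d'\,U$. It vanishes on $E'$, and it is continuous at $u=0$ because $d'\le\varepsilon\|u\|$.

*Step 3: condition (7) for $G'$ and $E'$.* This is trivial where $d'=0$. Where $d'=d$, it follows from Lemma 11, since $E\subset E'$ and $k\ge1$.

Suppose that $0<c<d$. Then $kc\le1$, so $x':=x-G'(x)=(u-kc\,v(u),z)$ lies in $K$. If $\chi(X)=1$, this step is radial and decreases $\|u\|$, so $c(x')\le c$. Otherwise, $c(x')\le c+\varepsilon kc=kc$. In both cases, $d'(x')\le kc=\|G'(x)\|$.

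*Step 4: the Lipschitz constant.* For $\|u\|>3/\varepsilon$, we have $G'=kG$, and Lemma 11 gives $\|DG'\|\le k$ almost everywhere. For $0<\|u\|<4/\varepsilon$, as in (11), we have almost everywhere

$$\|DG'h\|^2=k^2\big(\langle\nabla d',h\rangle^2+d'^2\|Dv\,h_u\|^2\big),\qquad d'\|Dv\|\le\varepsilon\Gamma.$$

If $\chi(X)\ne1$, (12) yields $\|DG'\|\le\kappa/2$. If $\chi(X)=1$, note that $d'$ depends only on $(\|u\|,z)$ in this region and that $Dv$ annihilates radial vectors. The splitting used after (11) then gives $\|DG'\|\le1$.

The set $\{u=0\}$ has codimension at least two and $G'$ is continuous. Hence $G'$ is $(\kappa/2)$-Lipschitz on $K$. By Lemma 6, $F_i=2G'$ is a $\kappa$-model with the semialgebraic solution set $E'$.

*Step 5: the homotopy type.* The plate $Q\times\{0\}$ meets the rest of $E'$ only at the apex of the cone. Contract this plate to the apex, and then push the cone vertically onto its top face. This deforms $E'$ onto $A\times\{1\}\simeq X$. □

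Theorems 8, 15, and 16 give the classification. A one-point solution set occurs for every $\kappa\ge1$, with $F_i(x)=x$ on $[-1,1]$.

**Corollary 17.** *Let $\kappa\ge1$. Consider partially strongly pseudomonotone problems on polyhedral sets of any dimension, with a $\kappa$-tight error bound and a compact semialgebraic solution set. A nonempty compact connected polyhedron $X$ is homotopy equivalent to such a solution set*

*(i) if and only if $X$ is contractible, when $\kappa<2$;*

*(ii) if and only if $\chi(X)=1$, when $\kappa=2$;*

*(iii) always, when $\kappa>2$.*

*The classification is unchanged if only $\kappa$-models are allowed.*

**Example 18.** In this class, the homotopy types of the real projective plane and of $\mathbb S^1\vee\mathbb S^2$ occur exactly for $\kappa\ge2$. Those of the circle, the two-sphere, and the torus occur exactly for $\kappa>2$.

## 5. Conclusions

Under partially strong pseudomonotonicity, the accuracy of the gap function error bound determines how far the continuity result of [6] can be strengthened. Below the factor $2$, retractions and continuous selections exist. At the factor $2$ both can fail, although compact semialgebraic solution sets in polyhedral constraint sets keep Euler characteristic one. Above it, every compact connected polyhedron occurs up to homotopy.

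Two questions remain open. We have not classified disconnected solution sets. Also, if $F$ is Lipschitz but does not vanish on the solution set, (6) may fail for every $\kappa$, and we do not know which ratios of Lipschitz constant to modulus then guarantee a continuous selection.
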